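\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Parabolic Quasiconvexity and the Existence of Optimal Feedback\\ for Nondegenerate Fokker--Planck Equations on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a Fokker--Planck equation with controlled drift and diffusion admits an optimal measurable feedback, for control costs integrated against Lebesgue measure. We work on the $d$-dimensional torus, with continuous, uniformly elliptic coefficients and a compact set of actions. A minimizer exists for every objective that is weakly continuous in the density and its fluxes if and only if Cesari's convexity condition holds and an explicit price function is parabolically quasiconvex. If the coefficients depend affinely and injectively on an action in a convex set, this forces the cost $\ell$, and also its product $\ell D$ with the diffusion matrix, to be convex. This condition is sufficient for a scalar control and, in a strict $C^2$ form, for all small convex sets of actions. For every $d\ge2$, however, we give an explicit system with three controls that satisfies the strict condition and has an objective with no minimizer. Existence is therefore a nonlocal property of the set of actions. The example comes from a quartic function of $(\psi_t,\nabla^2\psi)$ in two space dimensions that is convex in its first argument and polyconvex in its second, but is not parabolically quasiconvex.
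\end{abstract}

\section{Introduction}

The Fokker--Planck (FP) approach to stochastic control replaces a random trajectory by its probability density $\rho$ and optimizes over the coefficients of the equation for $\rho$ \cite{AB}. Existence and optimality conditions are well studied when the control acts on the drift \cite{FG,AT}. In epidemic models with uncertain rates, an intervention that lowers a rate also lowers the noise in that rate. The control then enters the diffusion matrix as well.

Parkinson and Roy \cite{PR} recently formulated such a problem for a stochastic SIRS model, after treating time-dependent controls in \cite{PR0}. They charge a feedback $u(x,t)$ the cost $\iint\ell(u)\,dx\,dt$ and obtain minimizers among feedbacks whose Lipschitz norm is at most a prescribed constant. That bound supplies compactness. Their pointwise minimum condition and their numerical updates, on the other hand, do not impose it. This raises the question of when a minimizer exists among all measurable feedbacks.

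For the classical cost $\iint\ell(u)\rho\,dx\,dt$, the convexity condition of Filippov and Cesari \cite{Cesari} gives existence even with controlled diffusion \cite{HL}; see \cite{Av} for a recent mean field version. The reason is that an oscillating feedback can be replaced by its average with weight $\rho$. Without the weight this argument breaks down. An oscillating diffusion matrix makes $\rho$ oscillate on the same scale, so the dynamics see a weighted average of the actions while the cost sees an unweighted one.

Related effects are known for coefficients in divergence form. Murat \cite{Murat} gave examples of nonexistence, Li and Lou \cite{LiLou} gave a sufficient Cesari-type condition in the elliptic case, and Lou \cite{Lou} derived necessary optimality conditions in the parabolic case. In the calculus of variations, weak lower semicontinuity is characterized by Morrey's quasiconvexity \cite{Morrey} and by its versions for differential constraints \cite{FM}, including parabolic ones \cite{Pros,SX}. Those theorems allow the fields to be corrected by linear projections. Here the density and its fluxes must stay in an $x$-dependent cone, which such projections do not preserve.

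This paper has three main results. All concern the torus $\mathbb T^d$, a compact set of actions, and continuous, uniformly elliptic coefficients.

First, minimizers exist for all weakly continuous objectives if and only if Cesari's condition holds and the price function
\[
\Pi(x,p;\tau,Y)=\min\{\ell(w):\ \tau+F(x,w)\cdot p+D(x,w):Y\le0\}
\]
is parabolically quasiconvex in $(\tau,Y)$ (Theorem~\ref{thm:main}). Here $F$ is the drift and $D$ the diffusion matrix. No smallness of the oscillation of $D$ and no uniqueness for the FP equation are assumed.

Second, suppose that $(F,D)$ depends affinely and injectively on an action in a convex set. We show that convexity of both $\ell$ and the matrix function $\ell D$ is necessary. It is sufficient for one scalar control, and its strict $C^2$ form is sufficient on small convex sets of actions (Theorem~\ref{thm:local}).

Third, for every $d\ge2$ this local condition is not sufficient in general (Theorem~\ref{thm:counter}). In dimensions $d\ge2$, therefore, no condition that is local in the action can characterize existence. The proof answers the parabolic form of Morrey's problem negatively in the plane (Theorem~\ref{thm:morrey}). The closest earlier counterexamples are \v Sver\'ak's for gradients \cite{Sverak} and that of Agazzi, Bruno, Guerra and Pasqualotto for Hessians in three space dimensions \cite{ABGP}, where the planar Hessian case is left open. Our example uses the time variable in an essential way and does not decide that case. Nonlocality of quasiconvexity for gradients is due to Kristensen \cite{Kristensen}.

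Section~\ref{sec:model} sets up the problem and lists the parabolic estimates we use. Section~\ref{sec:analysis} proves the criterion. Section~\ref{sec:affine} treats control-affine systems and constructs the counterexample. Section~\ref{sec:examples} applies the results to the costs and noise structure of \cite{PR}.

\section{A controlled diffusion and its FP equation}\label{sec:model}

Let $\Omega=\R^d/\mathbb Z^d$ and $\Omega_T=\Omega\times(0,T)$, and let $\mathbb S^d$ denote the symmetric $d\times d$ matrices. Throughout, the set of actions $R_U$ is a nonempty compact subset of a Euclidean space, and
\[
F:\Omega\times R_U\to\R^d,\qquad D:\Omega\times R_U\to\mathbb S^d,\qquad \ell:R_U\to[0,\infty)
\]
are continuous, with
\begin{equation}\label{eq:bounds}
|F|\le\Lambda,\qquad \lambda\,\Id\le D\le\Lambda\,\Id,\qquad \lambda>0.
\end{equation}
Fix a probability density $\rho_0$. A feedback is a Borel map $u:\Omega_T\to R_U$. The FP equation of the diffusion $dX=F\,dt+\sqrt{2D}\,dW$ is
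\begin{equation}\label{eq:FP}
\rho_t+\nabla\cdot(F(x,u)\rho)=\sum_{i,j}\partial_{ij}(D_{ij}(x,u)\rho),\qquad\rho(\cdot,0)=\rho_0.
\end{equation}
We call $(\rho,u)$ an \emph{admissible pair} if $0\le\rho\in L^1(\Omega_T)$ and
\begin{equation}\label{eq:weak}
\int_{\Omega_T}\big(\varphi_t+F(x,u)\cdot\nabla\varphi+D(x,u):\nabla^2\varphi\big)\rho\,dx\,dt+\int_\Omega\varphi(\cdot,0)\rho_0\,dx=0
\end{equation}
for all smooth $\varphi$ vanishing at $t=T$.

A function of $(y,s)\in\R^d\times\R$ is called \emph{periodic} if it is periodic in each of its $d+1$ variables, with arbitrary periods. Its mean is written $\av{\cdot}$. We use four known facts. In each, the coefficients $b$ and $A$ obey the bounds \eqref{eq:bounds} for $F$ and $D$.

\begin{enumerate}[(F1)]
\item For Borel $b,A$, equation \eqref{eq:FP} with these coefficients has a nonnegative weak solution. Every such solution satisfies $\|\rho\|_{L^{1+1/d}(\Omega_T)}\le C(d,\lambda,\Lambda,T)$, and $\rho>0$ a.e.

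For smooth coefficients these are Krylov's upper bound \cite[Ch.~2]{Krylov} and the Krylov--Safonov lower bound \cite{KS}, \cite[\S3]{Krylov2} for the expected time spent in a set of given measure. Their constants do not depend on the smoothness. Existence follows by mollifying the coefficients. Both bounds pass to any weak solution, because its mollification $\rho^\sigma$ solves the equation with smooth coefficients $(b\rho)^\sigma/\rho^\sigma$ and $(A\rho)^\sigma/\rho^\sigma$, as in \cite{Figalli}.

\item Let $B$ be a ball and let $A,g$ be smooth on $\overline B\times[0,1]$. The solution of $\psi_s+A:\nabla^2\psi=g$ that vanishes on $\partial B\times[0,1]$ and at $s=1$ is smooth inside and lies in $W^{2,1}_r$ for all $r<\infty$. It satisfies a H\"older estimate on $\overline B\times[0,1]$ that depends only on $d,\lambda,\Lambda,B$ and $\sup|g|$ \cite{KS}, \cite[Ch.~VII]{Lieberman}.

\item For smooth periodic $A$ there is a unique smooth periodic $m>0$ with
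\[
m_s=\sum_{i,j}\partial_{ij}(A_{ij}m),\qquad\av m=1,
\]
called the \emph{invariant density} of $A$. For smooth $g$ with the same periods, there is a smooth periodic $\chi$ with $\chi_s+A:\nabla^2\chi+g=\av{mg}$. This is the Fredholm alternative of periodic homogenization \cite{BLP}. If all periods are $1$, then (F1) gives $\av{m^{1+1/d}}\le C(d,\lambda,\Lambda)$.

\item Let $\varphi$ be smooth and $\mathbb Z^{d+1}$-periodic, with $|\varphi|\le1$ and $\varphi_s+A:\nabla^2\varphi\le C_0$. For $\Gamma\ge1$, consider the points $(y,s)$ such that
\begin{equation}\label{eq:touch}
\varphi(y',s')\ge\varphi(y,s)+\nabla\varphi(y,s)\cdot(y'-y)-\Gamma\big(\tfrac12|y'-y|^2+s'-s\big)
\end{equation}
for all $y'\in\R^d$ and $s'\ge s$. They fill the unit cell up to a set of measure at most $C\Gamma^{-\epsilon_0}$, where $C,\epsilon_0>0$ depend only on $d,\lambda,\Lambda,C_0$.

This is the parabolic $W^{2,\epsilon}$ estimate \cite[Prop.~3.1]{Daniel}, with time reversed, in a cylinder of large radius $R(d)$. It gives \eqref{eq:touch} for $(y',s')$ in that cylinder. Taking $(y',s')=(y\pm e_i,s)$ gives $|\partial_i\varphi(y,s)|\le\Gamma/2$, and then \eqref{eq:touch} outside the cylinder follows from $|\varphi|\le1$.
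\end{enumerate}

The \emph{state} of an admissible pair is the triple $Z=(\rho,F(x,u)\rho,D(x,u)\rho)$. Let $\mathcal Z$ be the weak closure of the set of states in $L^{1+1/d}(\Omega_T)$. By (F1), $\mathcal Z$ is compact and metrizable in the weak topology. Its elements have the form $(\rho,\bar F\rho,\bar D\rho)$, where $\bar F,\bar D$ obey \eqref{eq:bounds} and $\rho$ solves the FP equation with these coefficients. We minimize
\begin{equation}\label{eq:J}
J(\rho,u)=\int_{\Omega_T}\ell(u)\,dx\,dt+\Phi(Z)
\end{equation}
over admissible pairs, where $\Phi:\mathcal Z\to\R$ is weakly continuous.

By \eqref{eq:weak}, the probability measure $\rho(\cdot,t)$ is defined for every $t\in[0,T]$ and depends continuously on $Z$. Thus the objectives $\iint G\rho+\int K\rho(\cdot,T)$ of \cite{PR} are allowed when $G$ is bounded and $K$ is continuous. So are nonlinear functions of moments and tracking terms in a Wasserstein distance.

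\begin{definition}
The system $(F,D,\ell,R_U)$ has the \emph{existence property} if $J$ attains its minimum for every weakly continuous $\Phi:\mathcal Z\to\R$.
\end{definition}

\section{Analysis of the FP optimal control problem}\label{sec:analysis}

Define Cesari's set and the price function by
\begin{align*}
\E(x)&=\{(F(x,w),D(x,w),c):\ w\in R_U,\ c\ge\ell(w)\},\\
\Pi(x,p;\tau,Y)&=\min\{\ell(w):\ w\in R_U,\ \tau+F(x,w)\cdot p+D(x,w):Y\le0\},
\end{align*}
with $\min\emptyset=+\infty$. The meaning of $\Pi$ comes from the backward equation. The value $\Pi(x,\nabla\phi;\phi_t+G,\nabla^2\phi)$ is the cost of the cheapest action that makes $\phi$ a supersolution of the equation for the expected remaining cost.

\begin{definition}
A Borel function $W:\R\times\mathbb S^d\to\R\cup\{+\infty\}$, bounded below on bounded sets, is \emph{parabolically quasiconvex} if
\[
W(\tau,Y)\le\av{W(\tau+\psi_s,\,Y+\nabla^2\psi)}
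\]
for all $(\tau,Y)$ and all smooth periodic $\psi$.
\end{definition}

We compare the existence property with three conditions.
\begin{itemize}
\item[(C)] Whenever the states of admissible pairs $(\rho_n,u_n)$ converge weakly, the limit is the state of an admissible pair $(\rho,u)$ with $\iint\ell(u)\le\liminf\iint\ell(u_n)$.
\item[(Q)] For all $x$ and $p$, the set $\E(x)$ is convex and $\Pi(x,p;\cdot,\cdot)$ is parabolically quasiconvex.
\item[(H)] For all $x$ and every smooth periodic field $(f,A,c)$ with values in the convex hull of $\E(x)$,
\[
(\av{mf},\av{mA},\av c)\in\E(x),
\]
where $m$ is the invariant density of $A$.
\end{itemize}
Taking constant fields in (H) shows that (H) also implies convexity of $\E(x)$.

We will use one separation argument twice. Suppose that $\E(x)$ is convex, $h\ge\min\ell$ and $(f,A,h)\notin\E(x)$. Separating $(f,A)$ from the nonempty compact convex set $\{(F,D)(x,w):\ell(w)\le h\}$ gives $(\tau,p,Y)$ with
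\begin{equation}\label{eq:sep}
\tau+f\cdot p+A:Y<0,\qquad\Pi(x,p;\tau,Y)>h.
\end{equation}

Five lemmas lead to the main theorem. We pass to subsequences without changing notation.

\begin{lemma}\label{lem:C}
The existence property is equivalent to (C).
\end{lemma}

\begin{proof}
Since $\mathcal Z$ is compact, (C) gives a minimizer by the direct method.

Conversely, let states $Z_n$ converge to $Z^*$, and fix a metric for the weak topology of $\mathcal Z$. For $r>0$ let $\mathcal I(r)$ be the infimum of $\iint\ell(u)$ over pairs with $\dist(Z,Z^*)\le r$. This function is bounded and nonincreasing. Its limit $c$ as $r\downarrow0$ satisfies $c\le\liminf\iint\ell(u_n)$. Put
\[
\vartheta(0)=0,\qquad\vartheta(r)=r+\frac1r\int_r^{2r}(c-\mathcal I(r'))\,dr'\quad(r>0).
\]
Then $\vartheta$ is continuous, and $\vartheta(r)>c-\mathcal I(r)$ for $r>0$. For $\Phi(Z)=\vartheta(\dist(Z,Z^*))$ we have $\inf J\le c$, while $J>c$ for every pair with $Z\ne Z^*$. A minimizer therefore has state $Z^*$ and control cost at most $c$.
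\end{proof}

\begin{lemma}\label{lem:CQ}
Condition (C) implies (Q).
\end{lemma}

\begin{proof}
Fix $x_0$, a small ball $B_r$ centered at $x_0$, and a Borel periodic map $v$ with values in $R_U$. Let $u_n(x,t)=v(nx,n^2t)$ for $x\in B_r$, in local coordinates. Elsewhere let $u_n$ equal a minimizer of $\ell$. By (F1) there are admissible pairs $(\rho_n,u_n)$, and we may assume that their states converge. Let $(\rho,u)$ be the pair given by (C). Since the cost outside $B_r$ cannot decrease, the mean of $\ell(u)$ over $B_r\times(0,T)$ is at most $\av{\ell(v)}$. Hence
\begin{equation}\label{eq:cheap}
\ell(u)\le\av{\ell(v)}\quad\text{on a subset of $B_r\times(0,T)$ of positive measure.}
\end{equation}
Let $\psi$ be smooth and periodic, and let $\eta\in C_c^\infty(B_r\times(0,T))$. Testing \eqref{eq:weak} with $n^{-2}\eta\,\psi(nx,n^2t)$ gives
\begin{equation}\label{eq:osc}
\int_{\Omega_T}\eta\rho_n\big[\psi_s(nx,n^2t)+D(x,u_n):\nabla^2\psi(nx,n^2t)\big]\,dx\,dt\longrightarrow0.
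\end{equation}
By approximation, this also holds for Lipschitz periodic $\psi=\psi(s)$.

To prove convexity, take $w_\pm\in R_U$. Let $\psi(s)$ be a sawtooth with slopes $\pm1$, and let $v=w_\pm$ where $\psi'=\pm1$. By \eqref{eq:osc}, the restriction of $\rho_n$ to either family of time intervals converges weakly to $\rho/2$ in $B_r\times(0,T)$. Since $\rho>0$ a.e., we obtain there
\[
(F,D)(x,u)=\tfrac12(F,D)(x,w_+)+\tfrac12(F,D)(x,w_-)\quad\text{a.e.}
\]
Choose a point at which this identity and the inequality in \eqref{eq:cheap} both hold, and let $r\to0$. By compactness of $R_U$, the closed set $\E(x_0)$ is midpoint convex, hence convex.

To prove quasiconvexity, write $g(x,w)=\tau+F(x,w)\cdot p+D(x,w):Y$. Let $\psi$ be smooth and periodic, and suppose that $h=\av{\Pi(x_0,p;\tau+\psi_s,Y+\nabla^2\psi)}$ is finite. The set where $\Pi$ is finite is closed, so the integrand is finite everywhere. Let $v$ be a Borel periodic selection of the minimizing actions. Then
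\[
\av{\ell(v)}=h,\qquad g(x_0,v)+\psi_s+D(x_0,v):\nabla^2\psi\le0.
\]
Replacing $x_0$ by $x\in B_r$ changes the left side of the inequality by at most some $\epsilon(r)$, with $\epsilon(r)\to0$ as $r\to0$. Multiply by $\eta\rho_n$ with $\eta\ge0$, integrate, and use \eqref{eq:osc}. This gives $g(x,u)\le\epsilon(r)$ a.e.\ in $B_r\times(0,T)$. Use \eqref{eq:cheap} and let $r\to0$ again. We obtain $w\in R_U$ with $g(x_0,w)\le0$ and $\ell(w)\le h$. Thus $\Pi(x_0,p;\tau,Y)\le h$.
\end{proof}

\begin{lemma}\label{lem:QH}
Condition (Q) implies (H).
\end{lemma}

\begin{proof}
Suppose that a field $(f,A,c)$ violates (H) at $x$. By \eqref{eq:sep} there is $(\tau,p,Y)$ such that $g=\tau+f\cdot p+A:Y$ satisfies $\av{mg}<0$, while $\Pi(x,p;\tau,Y)>\av c$. The function $\chi$ from (F3) satisfies
\[
(\tau+\chi_s)+f\cdot p+A:(Y+\nabla^2\chi)=\av{mg}<0.
\]
The field takes values in $\E(x)$, so $\Pi(x,p;\tau+\chi_s,Y+\nabla^2\chi)\le c$ at every point. Averaging contradicts quasiconvexity.
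\end{proof}

It remains to derive (C) from (H). Condition (H) concerns coefficients frozen at a point. For measurable diffusion matrices there is no general integral bound on second derivatives with which to control the error of freezing. The next lemma avoids this difficulty by an infimal convolution that nearly preserves volume. Infimal convolution was combined with the $W^{2,\epsilon}$ estimate, for a different purpose, by Caffarelli and Souganidis \cite{CS}.

\begin{lemma}\label{lem:freeze}
Assume (H). Fix $x_0$, $(\tau,p,Y)$ and $\kappa,C_0>0$, and write
\[
a(w)=D(x_0,w),\qquad g(w)=\tau+F(x_0,w)\cdot p+a(w):Y.
\]
Let $\varphi_k$ be smooth and let $A_k,v_k$ be Borel, all $\mathbb Z^{d+1}$-periodic, with $|\varphi_k|\le1$, $\lambda\Id\le A_k\le\Lambda\Id$ and $v_k\in R_U$. Put $L_k=\partial_s+A_k:\nabla^2$. Suppose that, for some $\delta_k\to0$,
\begin{enumerate}[(i)]
\item $\dist(A_k,a(R_U))\le\delta_k$ and $L_k\varphi_k\le C_0$ everywhere;
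\item $|A_k-a(v_k)|\le\delta_k$ and $L_k\varphi_k+g(v_k)\le-\kappa$ in the unit cell, outside a set of measure at most $\delta_k$.
\end{enumerate}
Then $\Pi(x_0,p;\tau,Y)\le\liminf_k\av{\ell(v_k)}$.
\end{lemma}

\begin{proof}
Fix a large $\Gamma$, put $N=\Gamma^2$, and then take $k$ large. Write $\varphi=\varphi_k$. Constants $C,C_1$ are independent of $\Gamma$ and $k$. Measures of periodic sets are taken in the unit cell.

\emph{Step 1: infimal convolution.} Define the Lipschitz periodic function
\[
\varphi^N(x,t)=\min_{y\in\R^d,\ s\ge t}\Big\{\varphi(y,s)+N\big(\tfrac12|x-y|^2+s-t\big)\Big\}.
\]
Choose a minimizer $(y,s)$ as a Borel function of $(x,t)$ that commutes with integer translations. Put $q(x,t)=\varphi_s(y,s)$ and $H(x,t)=\nabla^2\varphi(y,s)$. For all $(x',t')$,
\[
\varphi^N(x+x',t+t')-\varphi^N(x,t)\le\varphi(y+x',s+t')-\varphi(y,s).
\]
First and second difference quotients show that $\partial_t\varphi^N=q$ a.e.\ and that $\nabla^2\varphi^N\le H$ in distributions. Let $A$ be smooth and $\mathbb Z^{d+1}$-periodic, with invariant density $m$. Testing the equation for $m$ against $\varphi^N$ gives
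\begin{equation}\label{eq:super}
\av{m(q+A:H)}\ge0.
\end{equation}
Minimality gives $q\ge-N$ and $H\ge-N\Id$. Together with $q+A_k(y,s):H\le C_0$ and ellipticity, this gives $|H|\le CN$. Once $\delta_kN\le1$, hypothesis (i) provides a Borel periodic map $w(x,t)\in R_U$ such that
\begin{equation}\label{eq:bad}
q+a(w):H+g(w)\le C_1\quad\text{everywhere.}
\end{equation}

\emph{Step 2: the good set.} Let $\mathcal G$ be the set of $(y,s)$ at which both the inequalities in (ii) and \eqref{eq:touch} hold. By (F4), $|\mathcal G|\ge1-\delta_k-C\Gamma^{-\epsilon_0}$. On $\mathcal G$ we have $\varphi_s\ge-\Gamma$ and $\nabla^2\varphi\ge-\Gamma\Id$, and hence $|\nabla^2\varphi|\le C\Gamma$ as before. Define
\[
\Theta(y,s)=\big(y+N^{-1}\nabla\varphi(y,s),\,s\big).
\]
If $(y,s)\in\mathcal G$ and $(x,t)=\Theta(y,s)$, then \eqref{eq:touch} gives, for $s'\ge s$,
\[
\varphi(y',s')+N\big(\tfrac12|x-y'|^2+s'-t\big)\ge\varphi(y,s)+\tfrac N2|x-y|^2+(N-\Gamma)\big(\tfrac12|y'-y|^2+s'-s\big).
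\]
So $(y,s)$ is the unique minimizer for $(x,t)$, and $\Theta$ is injective on $\mathcal G$. Its Jacobian there is $\det(\Id+N^{-1}\nabla^2\varphi)=1+O(1/\Gamma)$. The set $E=\Theta(\mathcal G)$ therefore satisfies
\[
|E^c|\le\delta_k+C\Gamma^{-\epsilon_0}+C/\Gamma.
\]
On $E$, redefine $w=v_k\circ\Theta^{-1}$. By (ii), for large $k$,
\begin{equation}\label{eq:good}
q+a(w):H+g(w)\le-\kappa+C\Gamma\delta_k\le-\kappa/2\quad\text{on }E.
\end{equation}
Changing variables also gives
\begin{equation}\label{eq:cost}
\av{\ell(w)}\le(1+C/\Gamma)\av{\ell(v_k)}+|E^c|\max\ell.
\end{equation}

\emph{Step 3: application of (H).} Let $(f^\sigma,A^\sigma,c^\sigma)$ be the mollification of $(F(x_0,w),a(w),\ell(w))$ at scale $\sigma$. Let $m^\sigma$ be the invariant density of $A^\sigma$, and put $g^\sigma=\tau+f^\sigma\cdot p+A^\sigma:Y$. By \eqref{eq:super},
\[
\av{m^\sigma g^\sigma}\le\av{m^\sigma(q+A^\sigma:H+g^\sigma)}.
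\]
As $\sigma\to0$, the expression in parentheses converges in $L^{d+1}$ to $q+a(w):H+g(w)$. The densities $m^\sigma$ are bounded in $L^{1+1/d}$. Thus \eqref{eq:bad}, \eqref{eq:good} and H\"older's inequality give
\[
\limsup_{\sigma\to0}\av{m^\sigma g^\sigma}\le-\kappa/2+C|E^c|^{1/(d+1)}<0
\]
when $\Gamma$ and then $k$ are large. For small $\sigma$, condition (H) now provides an action $\bar w$ with
\[
g(\bar w)=\av{m^\sigma g^\sigma}<0,\qquad\ell(\bar w)\le\av{c^\sigma}=\av{\ell(w)}.
\]
Hence $\Pi(x_0,p;\tau,Y)\le\av{\ell(w)}$. Use \eqref{eq:cost}, and let $k\to\infty$ and then $\Gamma\to\infty$.
\end{proof}

\begin{lemma}\label{lem:HC}
Condition (H) implies (C).
\end{lemma}

\begin{proof}
Let the states of $(\rho_n,u_n)$ converge to $(\rho,\bar F\rho,\bar D\rho)$. We may assume that $\iint\ell(u_n)$ converges to its lower limit and that $\ell(u_n)\to h$ weakly$^*$ in $L^\infty$. It suffices to prove
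\begin{equation}\label{eq:claim}
(\bar F,\bar D,h)(x,t)\in\E(x)\quad\text{a.e.}
\end{equation}
Indeed, Filippov's measurable selection lemma then gives a feedback $u$ with $(F,D)(x,u)=(\bar F,\bar D)$ and $\ell(u)\le h$ a.e. We use the blow-up method, as in \cite{FM}.

Let $(x_0,t_0)$ be a Lebesgue point of $\rho,\bar F\rho,\bar D\rho$ and $h$ with respect to parabolic cylinders, with $\rho(x_0,t_0)>0$. Almost every point has these properties. Put $h_0=h(x_0,t_0)$, and suppose that \eqref{eq:claim} fails at this point. By \eqref{eq:sep} there are $(\tau,p,Y)$ and $\kappa>0$ with
\begin{equation}\label{eq:contra}
\bar g:=\tau+\bar F(x_0,t_0)\cdot p+\bar D(x_0,t_0):Y=-3\kappa,\qquad\Pi(x_0,p;\tau,Y)>h_0.
\end{equation}
Define $a(w)$ and $g(w)$ as in Lemma~\ref{lem:freeze}.

\emph{Step 1: rescaling.} Let $B$ be an open ball containing $[0,1]^d$, and put $\mathcal O=B\times(0,1)$ and $Q=(0,1)^{d+1}$. For $r_k\to0$ and $n_k\to\infty$, use the variables $(x,t)=(x_0+r_ky,t_0+r_k^2s)$ and set
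\[
\mu_k=\rho_{n_k}/\rho(x_0,t_0),\qquad v_k=u_{n_k},\qquad\tilde g_k=\tau+F(x,v_k)\cdot p+D(x,v_k):Y.
\]
By a diagonal choice of $n_k$, we have $\mu_k\to1$ and $\mu_k\tilde g_k\to\bar g$ weakly as measures on $\overline{\mathcal O}$, and $\int_Q\ell(v_k)\to h_0$.

Let $m_k$ be a mollification of $\mu_k$. Define $(b_k,A_k,g_k)$ by mollifying $\mu_k\,(r_kF(x,v_k),D(x,v_k),\tilde g_k)$ and dividing by $m_k$. These functions are smooth, $A_k$ obeys \eqref{eq:bounds}, the $g_k$ are uniformly bounded, and
\begin{equation}\label{eq:mk}
\partial_sm_k+\nabla\cdot(b_km_k)=\sum_{i,j}\partial_{ij}((A_k)_{ij}m_k)\quad\text{on }\overline{\mathcal O}.
\end{equation}
Since $\mu_k>0$ a.e., the quotients converge a.e.\ to the original coefficients as the mollification scale tends to zero. The set $a(R_U)$ is convex, and $F,D$ are uniformly continuous. We can therefore choose the scale so that, for some $\delta_k\to0$,
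\begin{itemize}
\item $m_k\to1$ and $m_kg_k\to\bar g$ weakly as measures on $\overline{\mathcal O}$;
\item $|b_k|\le\delta_k$ and $\dist(A_k,a(R_U))\le\delta_k$ everywhere;
\item $|A_k-a(v_k)|+|g_k-g(v_k)|\le\delta_k$ outside a set of measure $\delta_k$.
\end{itemize}

\emph{Step 2: correctors.} Put $L_k=\partial_s+A_k:\nabla^2$. Let $\psi_k$ solve $L_k\psi_k=\bar g-g_k$ in $\mathcal O$, with the boundary conditions of (F2). Along a subsequence, $\psi_k\to\psi$ uniformly. Test \eqref{eq:mk} with $s\psi_k^2$. This function vanishes at $s=0$ and $s=1$, and it vanishes with its gradient on $\partial B$. Thus
\[
\int_{\mathcal O}m_k\psi_k^2+2\int_{\mathcal O}s\,m_k\big(A_k\nabla\psi_k\cdot\nabla\psi_k+\psi_k\,b_k\cdot\nabla\psi_k\big)=2\int_{\mathcal O}s\,m_k(g_k-\bar g)\psi_k.
\]
The right side tends to zero. The expression in parentheses on the left is at least $-\delta_k^2\psi_k^2/(4\lambda)$. Hence $\int_{\mathcal O}\psi^2=0$, and $\epsilon_k:=\sup|\psi_k|+1/k\to0$.

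\emph{Step 3: periodization.} Let $\zeta$ be a positive multiple of $\sin(\pi s)\prod_i\sin(\pi y_i)$, so small that $|\zeta|\le1/2$ and $|L_k\zeta|\le\kappa$ for all $k$. Let $\theta_k$ be smooth, concave and nondecreasing, with $\theta_k=0$ on $[-2\epsilon_k,\infty)$ and $\theta_k'=1$ on $(-\infty,-3\epsilon_k]$. The function $\varphi_k=\theta_k(\psi_k-\zeta)$ vanishes near $\partial Q$, and $|\varphi_k|\le1$ for large $k$. Extend $\varphi_k,A_k,v_k$ periodically from $Q$. Concavity of $\theta_k$ gives
\[
L_k\varphi_k\le\theta_k'(\psi_k-\zeta)\,(\bar g-g_k+\kappa)\quad\text{in }Q.
\]
The right side is uniformly bounded. Where $\zeta\ge4\epsilon_k$ it equals $-2\kappa-g_k$, and the rest of $Q$ has measure tending to zero. After enlarging $\delta_k$, Lemma~\ref{lem:freeze} applies and gives $\Pi(x_0,p;\tau,Y)\le h_0$. This contradicts \eqref{eq:contra}.
\end{proof}

\begin{theorem}\label{thm:main}
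Let $\Omega$ be the $d$-dimensional torus, let $R_U$ be compact, and let $F,D,\ell$ be continuous and satisfy \eqref{eq:bounds}. Fix any $T>0$ and any probability density $\rho_0$. The following are equivalent.
\begin{enumerate}[(a)]
\item For every weakly continuous $\Phi$, the cost \eqref{eq:J} has a minimizer among admissible pairs.
\item For all $x,p$, the set $\E(x)$ is convex and $\Pi(x,p;\cdot,\cdot)$ is parabolically quasiconvex.
\item Condition (H) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:C} gives (a)$\Leftrightarrow$(C). Lemmas~\ref{lem:CQ}, \ref{lem:QH} and \ref{lem:HC} give (C)$\Rightarrow$(Q)$\Rightarrow$(H)$\Rightarrow$(C).
\end{proof}

\section{Control-affine systems}\label{sec:affine}

We call the system \emph{control-affine} if $R_U$ is convex and $w\mapsto(F,D)(x,w)$ is affine and injective for each $x$. For such systems, (H) is equivalent to the inequality
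\begin{equation}\label{eq:cell}
\ell(\av{mv})\le\av{\ell(v)}
\end{equation}
for all $x$ and all smooth periodic $R_U$-valued $v$, where $m$ is the invariant density of $D(x,v)$.

To see that (H) implies \eqref{eq:cell}, approximate $\ell(v)$ from above by smooth functions $c$. Conversely, if $v=v(s)$ then $m=1$, so \eqref{eq:cell} makes $\ell$ and $\E(x)$ convex. Every smooth field in $\E(x)$ is then of the form $(F(x,v),D(x,v),c)$ with $v$ smooth and $c\ge\ell(v)$, and (H) follows. If $D$ does not depend on $w$, then always $m=1$, and we recover ordinary convexity of $\ell$.

\subsection{The local condition}

Write $a_\xi(x,w)=\xi\cdot D(x,w)\xi$, and consider the condition
\begin{itemize}
\item[(L)] $\ell$ and $a_\xi(x,\cdot)\,\ell$ are convex on $R_U$ for all $x\in\Omega$ and $\xi\in\R^d$.
\end{itemize}
Its second part says that $\ell D$ is convex in the order of symmetric matrices. We say that (L) holds \emph{strictly} if $\ell$ is $C^2$ near $R_U$ and the Hessians in $w$ of $\ell$ and $a_\xi\ell$ are positive definite for all $x$, all $w\in R_U$ and all $\xi\ne0$. The sufficiency proofs below use quadratic Fourier inequalities in the manner of Tartar \cite{Tartar}.

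\begin{theorem}\label{thm:local}
Consider a control-affine system under the assumptions of Theorem~\ref{thm:main}.
\begin{enumerate}[(i)]
\item The existence property implies (L).
\item If $R_U$ is an interval, then (L) implies the existence property.
\item If (L) holds strictly, there is $\delta>0$ such that the existence property holds whenever $R_U$ is replaced by a nonempty compact convex subset of diameter at most $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x$ and suppress it.

(i) We have seen that $\ell$ is convex. If $v$ depends only on $\xi\cdot y$, with $\xi\ne0$, then $m$ is proportional to $1/a_\xi(v)$. Take $w_1,w_2\in R_U$ and $\bar w=t_1w_1+t_2w_2$, with $t_i\ge0$ and $t_1+t_2=1$. Let $v$ approach a layered field equal to $w_i$ on the volume fraction $t_ia_\xi(w_i)/a_\xi(\bar w)$. These fractions sum to one, and $\av{mv}\to\bar w$. Then \eqref{eq:cell} becomes
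\[
a_\xi(\bar w)\ell(\bar w)\le t_1a_\xi(w_1)\ell(w_1)+t_2a_\xi(w_2)\ell(w_2).
\]

For (ii) and (iii) we verify \eqref{eq:cell}. Put $\bar v=\av{mv}$ and $h=v-\bar v$, so that $\av{mh}=0$. For $\xi\ne0$ write $a_\xi(v)=a_\xi(\bar v)(1+\nu_\xi\cdot h)$. The vectors $\nu_\xi$ are bounded uniformly in $x,\bar v,\xi$. At a frequency $(\xi,\omega)\ne0$, the equation for $m$ reads
\begin{equation}\label{eq:fourier}
\widehat m=-S\cdot\widehat{mh},\qquad S=\frac{a_\xi(\bar v)}{a_\xi(\bar v)+i\omega}\,\nu_\xi=\frac{1+e^{i\theta}}2\,\nu_\xi
\end{equation}
for some real $\theta$. We set $S=0$ and $\nu_\xi=0$ when $\xi=0$.

(ii) If $\bar v$ is an endpoint of $R_U$, then $v$ is constant because $m>0$. Otherwise let $\beta$ be a subgradient of $\ell$ at $\bar v$. Let $\nu_-\le0\le\nu_+$ be the smallest and largest of the numbers $\nu_\xi$, $\xi\in\R^d$, and put $e_\pm=1+\nu_\pm h>0$. By (L), the function $e_\pm(\ell-\ell(\bar v))$ is convex in the action. It has the same one-sided derivatives at $\bar v$ as $\ell$. Hence, for both signs,
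\begin{equation}\label{eq:mobius}
\ell(v)-\ell(\bar v)\ge\beta h/e_\pm.
\end{equation}
If $\nu_-=\nu_+=0$, then $m=1$ and $\av h=0$, and we are done. Otherwise put $P_\pm=me_\pm$. These functions have mean one, and their other Fourier coefficients are $(\nu_\pm-S)\widehat{mh}$. By \eqref{eq:fourier}, $S$ lies in the disc with diameter $[\nu_-,\nu_+]$. Thus $\operatorname{Re}\,(\nu_+-S)(\nu_--\overline S)\le0$, and Parseval's identity gives $\av{P_+P_-}\le1$. By the Cauchy--Schwarz inequality,
\[
1=\av{P_\pm}^2\le\av{P_+P_-}\av{P_\pm/P_\mp}\le\av{e_\pm/e_\mp}.
\]
This says that $\av{h/e_-}\ge0\ge\av{h/e_+}$. Average \eqref{eq:mobius}, using $e_-$ if $\beta\ge0$ and $e_+$ if $\beta<0$.

(iii) Now $|h|\le\delta$. Write $\|\cdot\|$ for the mean square norm and $\mathcal S$ for the Fourier multiplier with symbol $S$. By \eqref{eq:fourier}, $m-1=-\mathcal Sh-\mathcal S((m-1)h)$. For small $\delta$ it follows that
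\[
\|m-1\|\le C\|h\|,\qquad\|m-1+\mathcal Sh\|\le C\delta\|h\|.
\]
Let $\ell'$ and $\ell''$ be the gradient and Hessian at $\bar v$. Taylor's formula and the identity $\av h=-\av{(m-1)h}$ give
\begin{equation}\label{eq:taylor}
\av{\ell(v)}-\ell(\bar v)=\tfrac12\av{h\cdot\ell''h}+\av{(\mathcal Sh)(\ell'\cdot h)}+o(1)\|h\|^2,
\end{equation}
where $o(1)\to0$ uniformly as $\delta\to0$.

Fix a frequency, and let $P=\frac12(\nu_\xi\otimes\ell'+\ell'\otimes\nu_\xi)$. For $\xi\ne0$, the Hessian of $a_\xi\ell$ at $\bar v$ is $a_\xi(\bar v)(\ell''+2P)$. By compactness there is a uniform $\gamma>0$ with $\ell''\ge\gamma\Id$ and $\ell''+2P\ge\gamma\Id$. So the matrix $M=\ell''+P-\gamma\Id$ satisfies $-M\le P\le M$.

For a complex vector $z$, this implies $|z^{\mathsf T}Pz|\le\bar z^{\mathsf T}Mz$. Indeed, after multiplying $z=z_1+iz_2$ by a phase, the left side equals $z_1\cdot Pz_1-z_2\cdot Pz_2$. With $z=\widehat h$, this frequency contributes to the quadratic terms of \eqref{eq:taylor} the amount
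\[
\tfrac12\bar z^{\mathsf T}\ell''z+\tfrac12\operatorname{Re}\big[(1+e^{i\theta})(\nu_\xi\cdot z)(\ell'\cdot\bar z)\big]
\ge\tfrac12\big(\bar z^{\mathsf T}(\ell''+P)z-|z^{\mathsf T}Pz|\big)\ge\tfrac\gamma2|z|^2.
\]
Summing over frequencies proves \eqref{eq:cell} for small $\delta$.
\end{proof}

\subsection{A counterexample in the plane}

Condition (L) tests only layered feedbacks, and plays the role of rank-one convexity. We now find an oscillation that it does not detect. Recall that a function of $Y\in\mathbb S^2$ is polyconvex if it is a convex function of $(Y,\det Y)$.

\begin{theorem}\label{thm:morrey}
On $\R\times\mathbb S^2$, the homogeneous quartic
\[
W(q,Y)=\big(\det Y+q(Y_{11}-Y_{22})\big)^2+4q^2Y_{11}Y_{22}
\]
is convex in $q$ and polyconvex in $Y$, but is not parabolically quasiconvex. More precisely, there is a smooth periodic function
\begin{equation}\label{eq:psi}
\psi(y,s)=\alpha_1(s)\cos y_1+\alpha_2(s)\cos y_2
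\end{equation}
with $\av{W(\psi_s,\nabla^2\psi)}<0=W(0,0)$.
\end{theorem}

\begin{proof}
The coefficient of $q^2$ is $(Y_{11}+Y_{22})^2$, so $W$ is convex in $q$. Polyconvexity follows from $Y_{11}Y_{22}=\det Y+Y_{12}^2$. On matrices $Y=\operatorname{diag}(p_1,p_2)$, the function $W$ equals
\begin{equation}\label{eq:f}
W_0(q,p_1,p_2)=p_1^2p_2^2+2qp_1p_2(p_1-p_2)+q^2(p_1+p_2)^2.
\end{equation}
For \eqref{eq:psi} we have $p_i=-\alpha_i\cos y_i$ and $q=\dot\alpha_1\cos y_1+\dot\alpha_2\cos y_2$. The means of $\cos^2$ and $\cos^4$ are $1/2$ and $3/8$. Therefore four times the spatial mean of $W_0$ is
\begin{align*}
V={}&\alpha_1^2\alpha_2^2-2\alpha_1\alpha_2(\alpha_1\dot\alpha_2-\alpha_2\dot\alpha_1)\\
&+\tfrac32(\alpha_1^2\dot\alpha_1^2+\alpha_2^2\dot\alpha_2^2)+2\alpha_1\alpha_2\dot\alpha_1\dot\alpha_2+(\alpha_1\dot\alpha_2+\alpha_2\dot\alpha_1)^2.
\end{align*}
Let $(\alpha_1,\alpha_2)$ travel around the boundary of a quarter disc, in three stages.

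First, go from $(0,0)$ to $(1,0)$ at constant speed in time $10$. Here $V=\frac32\alpha_1^2\dot\alpha_1^2$, and its time integral is $1/20$.

Next, follow $(\cos\theta,\sin\theta)$ for $0\le\theta\le\pi/2$, with $\dot\theta=1/2$. Here
\[
V=\tfrac14-\cos\theta\sin\theta+\tfrac14\cos^2\theta\sin^2\theta,
\]
and its time integral is $2(\frac\pi8-\frac12+\frac\pi{64})=\frac{9\pi}{32}-1$.

Finally, go from $(0,1)$ to $(0,0)$ at constant speed in time $10$. This contributes $1/20$.

The total is $\frac{9\pi}{32}-\frac9{10}$, which is negative because $\pi<3.2$. Repeat the cycle periodically. A sufficiently fine mollification of this Lipschitz path preserves the strict inequality.
\end{proof}

The gain comes from the term in $V$ that changes sign when the cycle is reversed. It is collected while one standing wave decays and the other grows.

To turn $W_0$ into a control cost, we perturb $w_3^3/(w_1w_2)$. This base cost is modeled on the parabolic Monge--Amp\`ere expression in the Krylov--Tso maximum principle \cite{Tso}. The idea of adding a small strictly convex term to gain room is \v Sver\'ak's \cite{Sverak}.

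\begin{theorem}\label{thm:counter}
Let $d\ge2$ and $R_U=[1/3,3]^3$. For $\mu,\epsilon>0$ put
\[
F(w)=w_3e_1,\qquad D(w)=\operatorname{diag}(w_1,w_2,1,\dots,1),
\]
\[
\ell(w)=\frac{w_3^3}{w_1w_2}+\epsilon\,W_\mu\Big(w_3-1,\ \frac{w_3}{w_1}-1,\ \frac{w_3}{w_2}-1\Big),
\]
where $W_\mu=W_0+\mu(q^2+p_1^2+p_2^2)$ and $W_0$ is given by \eqref{eq:f}. If $\mu$ and then $\epsilon$ are small enough, then $\ell>0$ and (L) holds strictly. Nevertheless, for every $T$ and $\rho_0$ there is a weakly continuous $\Phi$ for which $J$ has no minimizer.
\end{theorem}

\begin{proof}
\emph{Failure of \eqref{eq:cell}.} Take $\psi$ from Theorem~\ref{thm:morrey}. By homogeneity we may scale it so that $|\psi_s|,|\psi_{y_1y_1}|,|\psi_{y_2y_2}|\le1/2$. Fix $\mu$ so small that $\av{W_\mu(\psi_s,\psi_{y_1y_1},\psi_{y_2y_2})}<0$. Define
\[
z_0=1+\psi_s,\qquad z_i=1+\psi_{y_iy_i}\ \ (i=1,2),\qquad v=\Big(\frac{z_0}{z_1},\frac{z_0}{z_2},z_0\Big)\in R_U.
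\]
The invariant density of $D(v)$ is $m=z_1z_2$. Indeed, $\av m=1$, and since $z_i$ depends only on $(y_i,s)$,
\[
\partial_s(z_1z_2)=\partial_{y_1}^2(z_0z_2)+\partial_{y_2}^2(z_0z_1).
\]
Now $mv=(z_0z_2,\,z_0z_1,\,z_0z_1z_2)$. The spatial means of these three functions are
\[
1-\tfrac12\alpha_2\dot\alpha_2,\qquad1-\tfrac12\alpha_1\dot\alpha_1,\qquad1-\tfrac12(\alpha_1\dot\alpha_1+\alpha_2\dot\alpha_2).
\]
Their time averages equal one, so $\av{mv}=(1,1,1)$. Since $v_3^3/(v_1v_2)=z_0z_1z_2$, we obtain for every $\epsilon>0$
\[
\av{\ell(v)}=1+\epsilon\av{W_\mu(\psi_s,\psi_{y_1y_1},\psi_{y_2y_2})}<1=\ell(\av{mv}).
\]
By Theorem~\ref{thm:main}, the existence property fails.

\emph{The strict form of (L).} Write $\ell=\ell_0+\epsilon\ell_1$. Clearly $\ell>0$ for small $\epsilon$. It suffices to show that $\ell$, $w_1\ell$ and $w_2\ell$ have positive definite Hessians. By compactness, this holds for small $\epsilon$ if in each case the unperturbed Hessian is nonnegative and the perturbing Hessian is positive on its kernel.

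The pure second derivatives of $W_0$ in $q,p_1,p_2$ are
\[
2(p_1+p_2)^2,\qquad2(p_2+q)^2,\qquad2(p_1-q)^2.
\]
So those of $W_\mu$ are at least $2\mu$.

For a direction $h$, put $k_i=h_i/w_i$. The Hessian of $\ell_0$ in this direction is
\[
\ell_0\big[(k_1-k_3)^2+(k_2-k_3)^2+(k_1+k_2-2k_3)^2\big].
\]
Its kernel is spanned by $w$. The second derivative of $\ell_1$ in the direction $w$ is $w_3^2\,\partial_q^2W_\mu>0$.

The Hessian of $w_1\ell_0=w_3^3/w_2$ is $w_1\ell_0\,(6k_3^2-6k_2k_3+2k_2^2)$. It is nonnegative, with kernel spanned by $(1,0,0)$. In that direction,
\[
\partial_{w_1}^2(w_1\ell_1)=w_3^2w_1^{-3}\,\partial_{p_1}^2W_\mu>0.
\]
The argument for $w_2\ell$ is the same.
\end{proof}

\begin{corollary}\label{cor:nonlocal}
For every $d\ge2$ there is a smooth, uniformly elliptic, control-affine system on $\mathbb T^d$ with the following properties. Its set of actions is a cube in $\R^3$. It has the existence property on every sufficiently small compact convex subset of the cube, but not on the whole cube.
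\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:counter} with Theorem~\ref{thm:local}(iii).
\end{proof}

Convexity conditions, and pointwise inequalities between derivatives of $F,D$ and $\ell$, hold on a cube as soon as they hold on all its small subcubes. No condition of this kind can therefore replace (Q) when $d\ge2$.

\section{Examples}\label{sec:examples}

We return to the costs and noise structure of \cite{PR}. All three scenarios are posed on the torus under the assumptions of Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Scenario 1.} Consider a control-affine system with one intervention $w\in[0,1]$ that reduces the noise. Let
\[
D(x,w)=D_0(x)-wD_1(x),\quad D_1\ge0,\qquad\ell(w)=\beta_1w+\tfrac{\beta_2}2w^2,\quad\beta_1,\beta_2>0.
\]
Then $(a_\xi\ell)''=\beta_2\,\xi\cdot D_0\xi-(2\beta_1+3\beta_2w)\,\xi\cdot D_1\xi$. By Theorem~\ref{thm:local}, the existence property holds if and only if
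\[
D_1(x)\le\frac{\beta_2}{2\beta_1+3\beta_2}\,D_0(x)\quad\text{for all }x.
\]
For the weights $\beta_1=0.02$ and $\beta_2=0.05$ used in \cite{PR}, the threshold is $5/19$. The property fails as soon as the intervention can remove more than this fraction of the variance in some direction, although $\ell$ is uniformly convex.

\medskip\noindent\textbf{Scenario 2.} In the SIRS model of \cite{PR}, with $x=(S,I)$ and $e=(1,-1)$, the diffusion matrix is
\begin{align*}
2D={}&(1-w_1)^2\sigma_\beta^2S^2I^2\,e\otimes e+(1-w_2)^2\sigma_\lambda^2(1-S-I)^2\,e_1\otimes e_1\\
&+(1+w_3)^2\sigma_\gamma^2I^2\,e_2\otimes e_2.
\end{align*}
The drift is affine in $w_1$, with slope $\beta SI\,e$. Take positive parameters and $R_U=\prod_i[0,u_i^{\max}]$, with $u_1^{\max},u_2^{\max}\in(0,1)$. Consider any system on $\mathbb T^2$ that has these coefficients at one point with $S,I>0$ and $S+I<1$.

At that point, try to realize the midpoint of the coefficients for the actions $0$ and $(u_1^{\max},0,0)$. The three rank-one matrices are linearly independent. So the diffusion forces $w_2=w_3=0$, and forces $1-w_1$ to be the quadratic mean of $1$ and $1-u_1^{\max}$. The drift forces it to be their arithmetic mean. Thus $\E(x)$ is not convex, and the existence property fails for every $\ell$.

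\medskip\noindent\textbf{Scenario 3.} Controlling the three variances linearly removes that obstruction, but the nonlocal one remains. In Theorem~\ref{thm:counter}, take $d=2$ and replace $D$ by
\[
D^\kappa(w)=\kappa w_3\,e\otimes e+(w_1-\kappa w_3)\,e_1\otimes e_1+(w_2-\kappa w_3)\,e_2\otimes e_2
\]
for small $\kappa>0$. This matrix has the three noise directions of the SIRS model, and it tends to $D$ as $\kappa\to0$. The strict form of (L) persists. So does the strict failure of \eqref{eq:cell}, since the invariant density depends continuously on $\kappa$. The map $w\mapsto D^\kappa(w)$ is injective. Hence the conclusions of Theorem~\ref{thm:counter} hold for every continuous drift that is affine in $w$, including zero.

\section{Conclusion}

For uniformly elliptic FP equations on the torus, with compact action set and control cost integrated against Lebesgue measure, we have characterized the systems that admit optimal measurable feedback for all weakly continuous objectives. The criterion is Cesari's convexity together with parabolic quasiconvexity of the price function. For control-affine systems with one control, it reduces to convexity of $\ell$ and $\ell D$. With three controls and at least two state variables, it cannot be reduced to any local condition.

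Several questions remain. Our necessity statements produce some weakly continuous objective with no minimizer. They do not assert that this objective is linear in $\rho$, and particular objectives may have minimizers when (Q) fails. We have not treated degenerate diffusion or zero-flux boundaries, both of which occur in the full SIRS model. We also do not know whether (L) is sufficient for control-affine systems with two controls.

\end{document}
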